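# AN EFFICIENCY BOUND FOR THE INVARIANT LIKELIHOOD WITH AGENT-SPECIFIC TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

When each individual's outcomes in a short panel pass through a different unknown increasing function, the maximum invariant likelihood estimator (MILE) of [*Ann. Statist.* **37** (2009) 3660–3696] uses only within-individual ranks. It is efficient among regular invariant estimators. We ask whether any other estimator does better. We assume normal errors with covariance matrix $\Sigma$, continuously distributed changes in the regression index, and nonsingular rank information. If no row of $\Sigma$ has a repeated entry, then at every panel length $T$ the rank information gives the local asymptotic minimax bound for all estimators. This remains true when each of the $N$ transformations is known to within $N^{-\kappa}$, provided $\kappa<2^{1-2T}(T!)^{-2}$.

Neither condition can be dropped. If a nonconstant row of $\Sigma$ has a repeated entry, the bound fails for every $\kappa>0$. If no row has a repeated or zero entry, it fails for $\kappa\ge 1/(2T\cdot T!)$, so the critical exponent decays factorially in $T$. For two periods with equal variances, the critical exponent is exactly $1/8$.

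**1. Introduction.** Moreira [13] treats the incidental parameter problem of [14] by maximizing the likelihood of a maximal invariant. The largest reduction of the data occurs in his transformation model. There, each individual carries an arbitrary increasing function, and MILE replaces $T$ real numbers by their ranking. The optimality result in [13] compares MILE only with other invariant estimators, that is, with other functions of the ranks. It leaves open whether the discarded magnitudes are useful.

An argument of Hunt–Stein type (e.g., [10]) would not settle this. It concerns the worst case over the whole group, which contains extremely irregular transformations. A researcher may well believe that the transformations are smooth and similar to one another. We therefore allow the competing estimator to know every transformation up to a small tolerance $\varepsilon_N$. We also allow serially correlated normal errors, as in the other panel examples of [13].

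The answer depends on a simple property of the error covariance matrix. Call it *tie-free* if the entries within each row are distinct. Almost every covariance matrix is tie-free. With continuously distributed index changes and nonsingular rank information, we prove the following.

1. If $\Sigma$ is tie-free, no estimator has smaller local asymptotic minimax risk than the rank bound. This holds at every $T$, even if $\varepsilon_N$ vanishes like a small power of $N$.
2. That power must be factorially small in $T$ when $\Sigma$ has no zero entries. For $T=2$ with equal variances, the bound holds if and only if $N\varepsilon_N^8\to\infty$.
3. If a nonconstant row has a tie, the bound fails however slowly $\varepsilon_N$ vanishes.

Independent errors with a common variance, which [13] uses in this model, have ties when $T\ge3$. The resulting gain over MILE is fragile. It disappears if the errors follow an autoregression started at zero with any small nonzero coefficient.

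Abrevaya [1] studies rank estimation with individual-specific transformations. Information results for ranks, such as [2] and [8], concern transformations shared by the whole sample, which can be estimated consistently. Here each transformation affects only $T$ observations. Efficiency results for mixture models, such as [12], use a complete sufficient statistic for the incidental parameter. Chamberlain [5] obtains information bounds for binary panels with a scalar effect. Functional differencing [3] looks for all moments that are free of the fixed effects, and our first theorem solves that problem for a function-valued effect and tie-free $\Sigma$.

We use the higher-order orthogonality of [19] and [4]. The closest result we know is due to Zhang [20], who treats translation groups. He shows that, with spherical normal errors, the orthogonalized score equals the invariant score from order two onwards. He also shows that moments free of the fixed effects need not be invariant. We obtain the equality of scores for an infinite-dimensional group and turn it into a minimax bound.

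The proof writes conditional ranking probabilities as iterated integrals. It draws on three known tools: differentiation of normal probabilities of polyhedra (e.g., [9]), iterated jumps along flags of a hyperplane arrangement [18], and a criterion for linear independence of iterated integrals [7].

Section 2 sets up the model. Section 3 gives the lower bound, and Section 4 shows where it stops holding. Section 5 applies the results to autoregressive errors. Section 6 concludes. All proofs are in the Appendix.

**2. The model and the rank bound.** For $i=1,\ldots,N$ and a fixed $T\ge2$, let

$$
\eta_i(y_{it})=x_{it}'\beta+u_{it},\qquad (u_{i1},\ldots,u_{iT})'\overset{\text{i.i.d.}}{\sim}N(0,\Sigma(\rho)). \tag{2.1}
$$

Each $\eta_i$ is an unknown increasing bijection of $\mathbb R$. The matrix $\Sigma(\rho)$ is positive definite and smooth in $\rho$. The structural parameter is $\theta=(\beta,\rho)$, where $\rho$ may be absent. Section 3.2 of [13] is the case $\Sigma=I_T$.

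Fix an interior point $\theta^*$. Let $x_i$ be the matrix with rows $x_{it}'$, and write $\mu(x)=x\beta^*$ and $\Sigma=\Sigma(\rho^*)$. Throughout, $Z\sim N(\mu,\Sigma)$ has density $f$. We identify a ranking $\pi$ with its *chamber*, the open set of $y\in\mathbb R^T$ whose coordinates are ordered according to $\pi$. A *rank function* is constant on each chamber.

Let $S(x,z)$ be the score for $\theta$ at $\theta^*$ in the model $N(x\beta,\Sigma(\rho))$. The score of the invariant likelihood is $S_R=E[S\mid\text{ranking}]$.

ASSUMPTION 2.1. (i) The $x_i$ are nonrandom and lie in a compact set, and their empirical distribution converges weakly to $Q$. (ii) Under $Q$, the vector of first differences of $\mu(x)$ has a density on $\mathbb R^{T-1}$. (iii) The rank information $\mathcal I_R=\int E[S_RS_R']\,dQ$ is nonsingular.

Let $\eta_1^0,\eta_2^0,\ldots$ be any known sequence of transformations. Let $\mathcal U_N(C,\varepsilon)$ be the set of $(\theta,\eta_1,\ldots,\eta_N)$ such that

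$$
|\theta-\theta^*|\le C/\sqrt N\qquad\text{and}\qquad\max_{i\le N}\|\eta_i-\eta_i^0\|_\infty\le\varepsilon .
$$

DEFINITION 2.1. The *rank bound holds at tolerance* $\varepsilon_N$ if, for every sequence of estimators $\widehat\theta_N$ and every bounded, continuous, bowl-shaped loss $L$,

$$
\lim_{C\to\infty}\liminf_{N\to\infty}\ \sup_{\mathcal U_N(C,\varepsilon_N)}E\,L\big(\sqrt N(\widehat\theta_N-\theta)\big)\ \ge\ \int L\,dN(0,\mathcal I_R^{-1}). \tag{2.2}
$$

*Comments.* 1. Under the conditions of Lemma 3.1 of [13], MILE attains the right-hand side, and its distribution does not depend on the $\eta_i$. Thus (2.2) says that MILE cannot be improved. Its competitors need not be invariant or regular, and they may use $\theta^*$ and the $\eta_i^0$.

2. Replacing $y_{it}$ by $\eta_i^0(y_{it})$ reduces every reference sequence to $\eta_i^0=\mathrm{id}$. We make this reduction from now on.

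DEFINITION 2.2. The matrix $\Sigma$ is *tie-free* if $\Sigma_{ta}\neq\Sigma_{tb}$ for all $t$ and all $a\ne b$.

Equivalently, no difference $Z_b-Z_a$ is independent of any level $Z_t$.

**3. A lower bound for all estimators.** We first find the moments that are insensitive to the transformation. For $\zeta\in C_c^\infty(\mathbb R)$ and small $s$, the likelihood ratio of $\eta=\mathrm{id}+s\zeta$ to $\eta=\mathrm{id}$ is

$$
\Lambda_\zeta(s;y)=\frac{f(y_1+s\zeta(y_1),\ldots,y_T+s\zeta(y_T))}{f(y)}\prod_{t=1}^T(1+s\zeta'(y_t)).
$$

Let $B_{j,\zeta}=\partial_s^j\Lambda_\zeta(0;\cdot)$. A function $\psi$ with $E\psi(Z)^2<\infty$ is *orthogonal to order* $D$ if $E[\psi(Z)B_{j,\zeta}(Z)]=0$ for $1\le j\le D$ and all $\zeta$. If the mean of such a function does not depend on $\eta$, it is orthogonal to every order. Define

$$
D_T=4^{T-1}(T!)^2 .
$$

THEOREM 3.1. (a) *Suppose that $\Sigma$ is tie-free. There is a finite union $\mathcal N$ of hyperplanes, each containing the constant vectors, with the following property. If $\mu\notin\mathcal N$, every function that is orthogonal to order $D_T$ equals a rank function almost everywhere.*

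(b) *Suppose that $\Sigma_{ta}=\Sigma_{tb}$ with $a\neq b$. For every $\mu$ and $\tau$, the function*

$$
\psi(y)=\big(1\{y_a<y_b\}-P(Z_a<Z_b)\big)\,1\{y_t\le\tau\} \tag{3.1}
$$

*has mean zero under every $\eta$ and is not a rank function.*

*Comment.* For almost every $\mu$, invariance therefore yields all square-integrable moments free of $\eta$ if and only if $\Sigma$ is tie-free. In that case, the orthogonalized score of [19] and [4] equals $S_R$ exactly from order $D_T$ onwards.

The next theorem is our main result.

THEOREM 3.2. *Suppose that Assumption 2.1 holds and $\Sigma$ is tie-free. If $N\varepsilon_N^{2D_T}\to\infty$, the rank bound holds at tolerance $\varepsilon_N$.*

*Comments.* 1. The theorem covers every fixed tolerance, however small. It applies jointly to $\beta$ and $\rho$.

2. The least favorable transformations in the proof are small multiples of finitely many smooth, compactly supported functions, added to the identity. The bound is unchanged if any fixed number of derivatives of $\eta_i-\mathrm{id}$ must also be at most $\varepsilon_N$.

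**4. Where the bound fails.** We now show that both hypotheses of Theorem 3.2 are needed. The first result concerns ties.

THEOREM 4.1. *Suppose that Assumption 2.1 holds and some nonconstant row of $\Sigma$ has a repeated entry. Then the rank bound fails at every tolerance $\varepsilon_N\to0$.*

*Comment.* Suppose that no row of $\Sigma$ is constant, as is the case when the variances are equal. For a slowly vanishing tolerance, such as $1/\ln N$, Theorems 3.2 and 4.1 show that the rank bound holds if and only if $\Sigma$ is tie-free.

The exponent $D_T$ is very large. The next result shows that factorial growth is unavoidable.

THEOREM 4.2. *Suppose that Assumption 2.1 holds and $\Sigma$ is tie-free with no zero entries. If $\varepsilon_N\to0$ and $\liminf N\varepsilon_N^{2T\cdot T!}<\infty$, the rank bound fails at tolerance $\varepsilon_N$.*

With two periods and equal variances, this exponent is exact.

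COROLLARY 4.1. *Suppose that Assumption 2.1 holds, $T=2$, $\Sigma_{11}=\Sigma_{22}$ and $\varepsilon_N\to0$. The rank bound holds at tolerance $\varepsilon_N$ if and only if $N\varepsilon_N^8\to\infty$.*

*Comments.* 1. The corollary includes the two-period model of [13].

2. The estimators behind these three results use $\theta^*$ and the reference transformations. Their gain is uniform over $\mathcal U_N(C,\varepsilon_N)$ and does not shrink as $C$ grows, so it is not superefficiency at a point. We use them to locate the limits of the bound and do not propose them for practice.

**5. Autoregressive errors.** Let $u_{it}=\rho u_{i,t-1}+\epsilon_{it}$ with independent standard normal innovations. Section 3.1 of [13] uses the stationary version of this process, and Section 5 of [13] starts it at zero. In model (2.1), the two initial conditions lead to opposite conclusions.

COROLLARY 5.1. *Suppose that Assumption 2.1 holds, $\varepsilon_N\to0$ and $N\varepsilon_N^{2D_T}\to\infty$.*

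(a) *Let $u_{i0}=0$. The rank bound holds for every $T$ if $0<|\rho^*|\le1/2$, or if $\rho^*$ is rational and not $0$ or $\pm1$. For each $T$, it holds for all but finitely many $\rho^*$.*

(b) *Let the errors be stationary, with $|\rho^*|<1$. The rank bound holds if and only if $T=2$.*

*Comment.* Irrational exceptions do occur in part (a). If $T\ge4$ and $\rho^{*3}+\rho^*=1$, so that $\rho^*\approx0.682$, then $\Sigma_{21}=\Sigma_{24}\ne\Sigma_{22}$ and the bound fails.

**6. Conclusion.** Under Assumption 2.1 and a tie-free covariance matrix, the restriction to invariant estimators in the transformation model costs nothing in local asymptotic minimax risk. Smoothness of the transformations does not help, and neither does knowing them to any fixed accuracy.

Several questions remain. For $T\ge3$ and tie-free $\Sigma$ without zero entries, we place the critical $\kappa$ in $\varepsilon_N=N^{-\kappa}$ between $1/(2D_T)$ and $1/(2T\cdot T!)$, but we do not determine it. Our efficiency results do not cover matrices whose only ties lie in a constant row. They also exclude $\beta^*=0$, where Assumption 2.1(ii) fails.

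## APPENDIX OF PROOFS

**Proofs of results stated in Section 3.** We need two lemmas. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

A *letter* is an affine function $\ell(s)$ with positive slope, and a *word* is a finite sequence of letters. Define entire functions by

$$
I_\varnothing=1,\qquad I_{\ell w}(s)=\int_0^sI_w(u)\,d\Phi(\ell(u)).
$$

Let $\mathcal C$ be the field of quotients of finite sums $\sum_jp_j(s)e^{q_j(s)}$, where the $p_j$ and $q_j$ are real polynomials. It is closed under differentiation.

LEMMA A.1. *The functions $I_w$ are linearly independent over $\mathcal C$.*

PROOF. Theorem 1 of [7] states that the iterated integrals of elements $u_\ell$ of a differential field of functions are linearly independent over that field if and only if no nontrivial constant-coefficient combination of the $u_\ell$ has an antiderivative in it. We must therefore show that no nontrivial sum $\sum c_\ell\Phi(\ell)$ lies in $\mathcal C$.

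Let $s\to-\infty$. A nonzero element of $\mathcal C$ has the form $R(s)e^{q(s)}(1+O(e^{-\delta|s|}))$, with $R$ rational, $q$ a polynomial and $\delta>0$. For distinct letters, $\ell^2-\tilde\ell^2$ is nonconstant. Hence one term of $\sum c_\ell\Phi(\ell)$ dominates the others by an exponential factor.

If the sum were in $\mathcal C$, the dominant letter would satisfy $\Phi(\ell)/\phi(\ell)=Re^{q}(1+O(e^{-\delta|s|}))$ for some such $R$ and $q$. The left-hand side is asymptotic to $1/|\ell|$, so $q$ is constant. Its asymptotic series $\sum_k(-1)^k(2k-1)!!\,|\ell|^{-2k-1}$ would then be the expansion of a rational function at infinity. This is impossible, because the series diverges. $\square$

Let $1\le m\le T$ and $O_m=\{z\in\mathbb R^m:z_1<\cdots<z_m\}$. Let $\mathbf t=(t_1,\ldots,t_m)$ have distinct entries, and let $f_{\mathbf t}$ be the density of $Z_{\mathbf t}$. For each chamber $\pi$ on which $y_{\mathbf t}\in O_m$, define

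$$
g_{\mathbf t,\pi}(z)=f_{\mathbf t}(z)\,P(Z\in\pi\mid Z_{\mathbf t}=z),\qquad z\in O_m .
$$

There are $n_m=T!\binom Tm$ such pairs $(\mathbf t,\pi)$.

LEMMA A.2. *Let $\Sigma$ be tie-free. There is a set $\mathcal N$ as in Theorem 3.1 such that the following holds for $\mu\notin\mathcal N$, every $m$ and every $z^0\in O_m$. If all derivatives of $\sum c_{\mathbf t,\pi}g_{\mathbf t,\pi}$ of order less than $n_m(n_m+1)/2$ vanish at $z^0$, then all the constants $c_{\mathbf t,\pi}$ are zero.*

PROOF. *Step 1: a differential equation.* Fix $\mathbf t$. Consider partitions $F$ of $\{1,\ldots,T\}$ that put $t_1,\ldots,t_m$ in different blocks. Identify $F$ with the subspace of vectors that are constant on its blocks. Write $F\to F'$ if $F'$ is such a partition obtained by merging two blocks of $F$. A *flag* $\mathbf F$ is a chain $F_0\to\cdots\to F_k$, with $k\geq0$, that starts from the partition into singletons.

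Conditional covariance given $Z_{\mathbf t}$ is an inner product on the linear forms that vanish on any such partition. Indeed, no nonzero form of this kind is a function of $y_{\mathbf t}$ alone. For $F\to F'$, fix a unit form $e_{F,F'}$ that vanishes on $F'$ and is orthogonal to the forms vanishing on $F$. It is unique up to sign, it does not depend on $\mu$, and $F'=F\cap\ker e_{F,F'}$. Put

$$
\ell_{F,F'}(z)=E[e_{F,F'}(Z)\mid Z_{\mathbf t}=z].
$$

Let $r$ be a function of the ordering of the blocks of $F$, defined on the orderings with $y_{\mathbf t}\in O_m$. Its *jump* $\partial_{F'}r$ is its value on the side $e_{F,F'}>0$ minus its value on the side $e_{F,F'}<0$. This is a function of the ordering of the blocks of $F'$. Write $\partial_{\mathbf F}$ for the iterated jump along a flag.

Define $U_F[r](z)=E[r(Z)\mid Z_{\mathbf t}=z,\ Z\in F]$. Then

$$
dU_F[r]=\sum_{F':\,F\to F'}U_{F'}[\partial_{F'}r]\;d\Phi(\ell_{F,F'}). \tag{A.1}
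$$

To see this, write the conditioned vector as its mean plus a centered normal vector $W$, whose law does not depend on $z$. The value of $r$ is determined by the signs of the variables $\ell_{F,F'}(z)+e_{F,F'}(W)$. Their zero sets are distinct hyperplanes when $z\in O_m$, and each $e_{F,F'}(W)$ is standard normal. The derivative of the probability of a polyhedron with respect to the offset of a facet is the integral of the density over that facet. Summing over facets gives (A.1).

*Step 2: restriction to a line.* Let $\mathcal N$ be the union of the hyperplanes $\{\mu_a=\mu_b\}$ for $a\ne b$, and of the hyperplanes $\{e_{F,F'}(\mu)=\pm e_{F,F''}(\mu)\}$ over all $m$, $\mathbf t$, $F$ and $F'\neq F''$. These are proper subspaces, because $e_{F,F'}$ determines $F'$ given $F$. They contain the constant vectors.

Take $\mu\notin\mathcal N$. For almost every direction $\gamma$, the line $z(s)=z^0+s\gamma$ has three properties.

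(i) Every $\ell_{F_0,F_1}$ is nonconstant on the line. Indeed, $e_{F_0,F_1}$ is a multiple of some $y_b-y_a$, and $\operatorname{Cov}(Z_b-Z_a,Z_{\mathbf t})\ne0$ because $\Sigma$ is tie-free.

(ii) If $F'\ne F''$, then $\ell_{F,F'}\neq\pm\ell_{F,F''}$ as functions on the line. Indeed, the affine functions $\ell_{F,F'}\mp\ell_{F,F''}$ on $\mathbb R^m$ are nonzero at $z=\mu_{\mathbf t}$.

(iii) If $\mathbf t\ne\mathbf t'$, then $f_{\mathbf t}/f_{\mathbf t'}$ is nonconstant on the line. Indeed, the two normal densities have different means.

Fix such a line. Call a flag *good* if every $\ell_j=\ell_{F_{j-1},F_j}$ is nonconstant on it. Repeated integration of (A.1) gives

$$
U_{F_0}[r](z(s))=\sum_{\mathbf F\text{ good}}\pm\,U_{F_k}[\partial_{\mathbf F}r](z^0)\,I_{w(\mathbf F)}(s). \tag{A.2}
$$

Here $w(\mathbf F)=(\pm\ell_1,\ldots,\pm\ell_k)$, with signs that make the slopes positive. By (ii), different good flags for the same $\mathbf t$ give different words.

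*Step 3: linear independence on the line.* Put $r_{\mathbf t}(\pi)=c_{\mathbf t,\pi}$, and suppose that $\sum_{\mathbf t}f_{\mathbf t}U_{F_0}[r_{\mathbf t}]$ vanishes for all $s$ near zero. By (iii), the $f_{\mathbf t}(z(s))$ are linearly independent over $\mathbb R$. Lemma A.1 and (A.2) then give

$$
U_{F_k}[\partial_{\mathbf F}r_{\mathbf t}](z^0)=0\qquad\text{for every $\mathbf t$ and every good flag }\mathbf F. \tag{A.3}
$$

Suppose that some $r=r_{\mathbf t}$ is nonzero. Let $k$ be the largest length of a flag with $\partial_{\mathbf F}r\ne0$, and call the flags of length $k$ with this property *active*. For an active flag, $\partial_{\mathbf F}r$ has no jumps, so it is a nonzero constant. A good active flag would therefore contradict (A.3). We now find one.

First, active flags have an exchange property: for $1\le j<k$, the partition $F_j$ can be replaced by a different one so that the flag stays active. To prove it, regard orderings as noncommutative monomials and extend $r$ linearly. A jump then replaces the merged block $A\cup B$ by $\pm(AB-BA)$. There are two cases.

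- If $F_{j+1}$ merges two disjoint pairs of blocks of $F_{j-1}$, there are two intermediate partitions, and the two double jumps agree up to sign.
- If it merges three blocks, there are three intermediate partitions. By the Jacobi identity, the three double jumps sum to zero with suitable signs.

The relation persists after the remaining jumps are applied. It cannot have exactly one nonzero term, which proves the exchange property.

Next, let $\dot e$ be the slope of $s\mapsto E[e(Z)\mid Z_{\mathbf t}=z(s)]$. Let $\nu(F)$ be the squared norm of the linear functional $e\mapsto\dot e$ on the forms that vanish on $F$. Along a flag, the forms $e_j=e_{F_{j-1},F_j}$ are orthonormal, so

$$
\nu(F_j)=\dot e_1^2+\cdots+\dot e_j^2 .
$$

Choose an active flag that minimizes $\sum_j\nu(F_j)$. If it is not good, then by (i) there is $j\ge1$ with $\dot e_j\neq0=\dot e_{j+1}$. Exchange $F_j$ for another partition $\tilde F$. The form $\tilde e=e_{F_{j-1},\tilde F}$ is a unit vector in the span of $e_j$ and $e_{j+1}$, and it is not $\pm e_j$. Its slope is thus smaller in absolute value than $\dot e_j$. Hence $\nu(\tilde F)<\nu(F_j)$, contrary to minimality.

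The chosen flag is therefore good. This contradiction shows that the $g_{\mathbf t,\pi}(z(s))$ are linearly independent.

*Step 4: the order of vanishing.* For each $\mathbf t$ and each flag, let

$$
h_{\mathbf t,\mathbf F}(s)=f_{\mathbf t}\cdot\prod_{j\le k}\phi(\ell_j)\cdot U_{F_k}[\partial_{\mathbf F}r_{\mathbf t}],
$$

evaluated at $z(s)$. The factor in front of $U$ depends on the flag only through $F_k$, and its logarithm is quadratic in $s$. By (A.1), these functions satisfy a linear differential system whose coefficients are affine in $s$ and free of $c$.

For flags ending at $F$, the operator $\partial_{\mathbf F}$ replaces each block $B$ by an iterated commutator of its elements. Such commutators span a space of dimension $(|B|-1)!$; see [16]. These operators thus span a space of dimension at most $\prod_{B\in F}(|B|-1)!$. The sum of this product over $F$ counts the permutations that put $t_1,\ldots,t_m$ in different cycles, and so equals $T!/m!$. Summing over $\mathbf t$ gives $n=n_m$.

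Keep a basis of flags for each $(\mathbf t,F)$. This yields a system $dh/ds=A(s)h$ of size at most $n$, with $A$ affine. Let $H(s)$ have as columns the solutions obtained when $c$ runs through the $n$ unit vectors. The row vector $(g_{\mathbf t,\pi}(z(s)))$ is a constant row times $H$. Its $j$th derivative is a row of polynomials of degree at most $j$ times $H$.

By Step 3 and analyticity, the Wronskian of the $g_{\mathbf t,\pi}(z(s))$ is not identically zero. So $H$ is square, and $\det H$ never vanishes by Liouville's formula. The Wronskian equals $\det H$ times a nonzero polynomial of degree at most $n(n-1)/2$.

If a nontrivial combination has a zero of order $d$, the Wronskian has a zero of order at least $d-n+1$. Therefore $d\le n(n+1)/2-1$. $\square$

PROOF OF THEOREM 3.1. For part (b), the two factors of (3.1) are functions of $Z_b-Z_a$ and of $Z_t$, respectively. They are independent, and the first has mean zero. The function is not constant on any chamber.

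For part (a), consider the following statement: in every chamber, all distributional derivatives of $\psi$ with respect to $m$ distinct coordinates vanish. It is vacuous for $m=T+1$, and for $m=1$ it is the conclusion. We assume it for $m+1$ and prove it for $m$.

We first smooth $\psi$ within chambers. For $y\in\pi$, set

$$
\psi^\epsilon(y)=\int\psi(y+\epsilon u)k_\pi(u)\,du,
$$

where $k_\pi$ is a smooth probability density with compact support in the cone $\pi$. Then $\psi^\epsilon$ is smooth in each chamber and satisfies the induction hypothesis.

Let $q(y)=y'\Sigma^{-1}y$. By the Cauchy–Schwarz inequality, $\psi$ is integrable against $e^{-0.3q}$. Translations by bounded vectors are uniformly bounded from $L^1(e^{-0.3q})$ to $L^1(e^{-0.4q})$. Hence $\psi^\epsilon\to\psi$ in the latter space.

Chambers are convex. By the induction hypothesis, $\partial_{t_1}\cdots\partial_{t_m}\psi^\epsilon$ is therefore a function $c^\epsilon_{\mathbf t,\pi}(y_{\mathbf t})$ on $\pi$. Fix $z^0\in O_m$ and bounded open intervals $V_k\ni z_k^0$ with disjoint closures. On $V=\prod_kV_k$, the functions $c^\epsilon_{\mathbf t,\pi}$ converge to distributions $c_{\mathbf t,\pi}$. This follows by integrating the other coordinates against a test density supported, in the order $\pi$, outside the $V_k$.

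Take $\zeta_k\in C_c^\infty(V_k)$ and let $\eta_s=\mathrm{id}+\sum_ks_k\zeta_k$. Put $Y_t=\eta_s^{-1}(Z_t)$ and $J^\epsilon(s)=E\psi^\epsilon(Y)$. The ranking of $Y$ does not depend on $s$. A coordinate outside the $V_k$ does not move. A coordinate in $V_k$ depends only on $s_k$, with derivative $-\zeta_k(Y_t)/\eta_s'(Y_t)$.

The mixed derivative of $\psi^\epsilon(Y)$ in $s_1,\ldots,s_m$ is thus bounded. In its expectation, the factors $1/\eta_s'$ cancel the Jacobian, and we obtain

$$
\frac{\partial^mJ^\epsilon}{\partial s_1\cdots\partial s_m}=(-1)^m\sum_{\mathbf t,\pi}\int_Vc^\epsilon_{\mathbf t,\pi}(z)\,g_{\mathbf t,\pi}\big((z_k+s_k\zeta_k(z_k))_{k\le m}\big)\prod_k\zeta_k(z_k)\,dz .
$$

Apply $\partial_s^\alpha$ at $s=0$, with $|\alpha|\le D_T-m$, and let $\epsilon\to0$. The $s$-derivatives of the density of $Y$ are $O(e^{-0.4q})$. So the left-hand side converges to a derivative of $E\psi(Y)$ of order between $1$ and $D_T$. That derivative is zero, because all directional derivatives of these orders vanish. Thus

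$$
\Big\langle\sum_{\mathbf t,\pi}c_{\mathbf t,\pi}\,\partial^\alpha g_{\mathbf t,\pi},\ \prod_k\zeta_k(z_k)^{\alpha_k+1}\Big\rangle=0 .
$$

By polarization, the $j$th powers of test functions span all test functions, for each $j\geq1$. Products of test functions in separate variables span a dense subspace of $C_c^\infty(V)$. Hence

$$
\sum_{\mathbf t,\pi}c_{\mathbf t,\pi}\,\partial^\alpha g_{\mathbf t,\pi}=0\quad\text{on }V,\qquad|\alpha|\le D_T-m. \tag{A.4}
$$

We have $m-1+n_m(n_m+1)/2\le n_m^2\le D_T$. By Lemma A.2, the matrix $(\partial^\alpha g_{\mathbf t,\pi})$ in (A.4) has full column rank at $z^0$. It therefore has a smooth left inverse nearby, and every $c_{\mathbf t,\pi}$ vanishes near $z^0$. Since $z^0$ was arbitrary, the induction is complete. $\square$

PROOF OF THEOREM 3.2. Write $D=D_T$, and work in $L^2$ of the law $Q(dx)N(\mu(x),\Sigma)$. Let $\mathcal T$ be the span of the functions $b(x)B_{j,\zeta}(x,y)$, with $b$ continuous and $1\le j\le D$.

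Suppose that $\psi\perp\mathcal T$. Using a countable dense family of $\zeta$, we see that $\psi(x,\cdot)$ is orthogonal to order $D$ for $Q$-almost every $x$. By Assumption 2.1(ii), $\mu(x)\notin\mathcal N$ almost surely. Theorem 3.1 shows that $\psi(x,\cdot)$ is a rank function, so $\psi\perp S-S_R$.

Each component of $S-S_R$ thus lies in the closure of $\mathcal T$. We can therefore choose

$$
M=\sum_{r=1}^Rb_r(x)B_{j_r,\zeta_r},
$$

with continuous vector-valued $b_r$, so that $\mathcal I_M=\int E[(S-M)(S-M)']\,dQ$ is nonsingular and as close to $\mathcal I_R$ as we wish.

We next construct a mixture model with score $S-M$. Its weights are finite differences, a form of the moment-matching device for lower bounds (e.g., [11]). Choose $\delta_N\to0$ with $\delta_N=o(\varepsilon_N)$ and $N\delta_N^{2D}\to\infty$. Given $h$, set $\theta=\theta^*+h/\sqrt N$. Independently over $i$, draw $\eta_i=\mathrm{id}+k\delta_N\zeta_r$, where $(r,k)\in\{1,\ldots,R\}\times\{0,\ldots,D\}$ has probability

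$$
\frac1{R(D+1)}-\frac{h'b_r(x_i)}{\sqrt N\,\delta_N^{j_r}}\,(-1)^{j_r-k}\binom{j_r}{k}.
$$

These numbers sum to one. For large $N$ they are positive, and every $\eta_i$ is within $\varepsilon_N$ of the identity.

Let $q_h(x,y)$ be the resulting density of one observation relative to $N(\mu(x),\Sigma)$. Then $q_0\ge1/(D+1)$, and

$$
q_0\to1,\qquad\sqrt N(q_h-q_0)\to h'(S-M). \tag{A.5}
$$

Indeed, the constant part of the weights gives a difference quotient in $\theta$. The remaining part gives $j_r$th difference quotients in $s$. The convergence is uniform in $x$ and locally uniform in $y$. For each $c>0$, all the quantities involved are eventually bounded by a multiple of $e^{c|y|^2}$. So (A.5) holds in every $L^p$ with $p<\infty$, uniformly in $x$.

Write $q_h/q_0=1+W_{Ni}/\sqrt N$ for observation $i$. Under $q_0$, the $W_{Ni}$ are independent, with mean zero and bounded third absolute moments. They differ from $h'(S-M)$ by $o(1)$ in mean square, uniformly in $i$. A Taylor expansion and Lyapunov's theorem give

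$$
\sum_{i=1}^N\ln\frac{q_h}{q_0}(x_i,y_i)=h'\Delta_N-\tfrac12h'\mathcal I_Mh+o_p(1),\qquad\Delta_N\to_dN(0,\mathcal I_M),
$$

where $\Delta_N$ is the centered and normalized sum of the $S-M$.

For such locally asymptotically normal experiments, the Hájek–Le Cam theorem ([17], Theorem 3.11.5) states that

$$
\sup_{H\text{ finite}}\liminf_N\max_{h\in H}E_hL\big(\sqrt N(\widehat\theta_N-\theta^*)-h\big)\ge\int L\,dN(0,\mathcal I_M^{-1}).
$$

Each $E_h$ averages over points of $\mathcal U_N(|h|,\varepsilon_N)$. Letting $\mathcal I_M\to\mathcal I_R$ proves (2.2). $\square$

**Proofs of results stated in Section 4.** Let $v=(\beta^{*\prime},0)(S-S_R)$. This is the score for $\lambda$ in the model $N(\lambda\mu,\Sigma)$ at $\lambda=1$, minus its conditional mean given the ranking.

Call $\psi(x,y)$ *elementary* if it is a finite combination, with coefficients continuous in $x$, of indicators of chambers and of sets $\{y\in\pi,\ y_t\le\tau\}$ for one fixed $\tau$.

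LEMMA A.3. *Let Assumption 2.1 hold and $\varepsilon_N\to0$. The rank bound fails if some elementary $\psi$ satisfies $\int E[\psi v]\,dQ\ne0$ and*

$$
\liminf_N\ \sqrt N\sup_x\sup_{\|\eta-\mathrm{id}\|_\infty\le\varepsilon_N}|E_{\theta^*,\eta}\psi|<\infty. \tag{A.6}
$$

PROOF. By (A.6), $E_{\theta^*,\mathrm{id}}\psi=0$. Subtract from $\psi$ its conditional mean given the ranking under $(\theta^*,\mathrm{id})$. This preserves the hypotheses, and now $E[\psi S_R]=0$ and $b=\int E[\psi S]\,dQ\ne0$. For small $c>0$, define

$$
\widehat\theta_N=\theta^*+\frac1N\sum_{i=1}^N\varphi(x_i,y_i),\qquad\varphi=(\mathcal I_R+cbb')^{-1}(S_R+cb\psi).
$$

Then $\int E[\varphi S']\,dQ$ is the identity matrix, and

$$
\int E|\varphi|^2dQ=\operatorname{tr}\mathcal I_R^{-1}-2c\,|\mathcal I_R^{-1}b|^2+O(c^2).
$$

The moments of $\varphi$ are smooth functions of $(\theta,\eta(\tau))$, with derivatives continuous in $x$. Take a subsequence on which the quantity in (A.6) is bounded. Uniformly over $\mathcal U_N(C,\varepsilon_N)$, the mean of $\sqrt N(\widehat\theta_N-\theta)$ is then $O(c)+o(1)$, where the constant in $O(c)$ does not depend on $C$. The trace of its variance converges uniformly to $\int E|\varphi|^2dQ$.

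For small $c$, the limiting maximal quadratic risk is therefore below $\operatorname{tr}\mathcal I_R^{-1}$ by an amount free of $C$. Hence (2.2) fails for the loss $\min(|u|^2,A)$ with $A$ large. $\square$

PROOF OF THEOREM 4.1. Let $t$ index the row in question. There are three indices $a,b,c$, one of which is $t$, such that $\Sigma_{ta}=\Sigma_{tb}\ne\Sigma_{tc}$. Take $a=t$ if $\Sigma_{tt}$ is a repeated entry, and $c=t$ otherwise.

Let $\psi$ be given by (3.1), and put $\chi(\mu,\tau)=E[\psi v]$. This function is real analytic. It is unchanged when the same constant is added to $\tau$ and to all coordinates of $\mu$, because $\psi$ is uncorrelated with the score of a common shift.

It suffices to show that $\chi\not\equiv0$. Assumption 2.1(ii) then provides $x_0$ in the support of $Q$ and $\tau$ with $\chi(\mu(x_0),\tau)\ne0$. Lemma A.3 applies to $\chi(\mu(x),\tau)\psi$, which has mean zero for every $\eta$.

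We may assume that $T=3$. To see this, set the other means equal to distinct positive multiples of $A$, and let $A\to\infty$. Outside an event of probability $O(e^{-\delta A^2})$, the ranking of $(Z_a,Z_b,Z_c)$ determines the full ranking. The score has $L^2$ norm $O(A)$. Hence $\chi$ converges to its counterpart for these three coordinates.

Let $d=Z_b-Z_a$ and $\mu=\lambda\operatorname{Cov}(Z,d)$. As $\lambda\to0$,

$$
\chi(\mu,\tau)/\lambda\to\tfrac12E_0\Big[\big(|d|-E_0[\,|d|\mid\text{ranking}\,]\big)1\{Z_t\le\tau\}\Big], \tag{A.7}
$$

where $E_0$ refers to $\mu=0$.

Divide by $P_0(Z_t\le\tau)$ and let $\tau\to-\infty$. The variable $d$ is independent of $Z_t$, whereas $Z_c-Z_a$ is correlated with it. The conditional law of the ranking thus converges to equal masses on the two rankings that put $c$ at one fixed end.

In standardized coordinates on the plane of differences, these rankings are sectors on either side of a ray of the line $d=0$. Their angles satisfy $\omega_1+\omega_2<\pi$, since their union is the intersection of two distinct half-planes. The mean of $|d|$ on such a sector is proportional to

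$$
H(\omega)=\int_0^1\sin(\omega u)\,du,
$$

and the unconditional mean corresponds to $H(\pi/2)$. The function $H$ is concave on $[0,\pi]$ and strictly increasing on $[0,\pi/2]$. Therefore $H(\omega_1)+H(\omega_2)<2H(\pi/2)$, and (A.7) is positive for sufficiently negative $\tau$. $\square$

PROOF OF THEOREM 4.2. Use the notation of Lemma A.2 with $m=1$ and $z(s)=s$. Index the $n=T\cdot T!$ pairs $(t,\pi)$ by $j$. Put

$$
A_j=\{y\in\pi,\ y_t\le\tau\},\qquad G_j(\tau)=P(Z\in A_j),\qquad k_j(\tau)=E[v1_{A_j}],
$$

so that $G_j'=g_j$. Let $\Delta(\tau)$ be the determinant with rows $g,g',\ldots,g^{(n-2)},k$. Let $C_j(\tau)$ be the cofactors of its last row, and define

$$
\psi(x,y)=\Delta(\tau)\sum_jC_j(\tau)\big(1_{A_j}(y)-G_j(\tau)\big),
$$

with all coefficients evaluated at $\mu(x)$.

Under $\eta$, the mean of $1_{A_j}$ is $G_j(\eta(\tau))$. Since $\sum_jC_jg_j^{(l)}(\tau)=0$ for $l\le n-2$, the mean of $\psi$ is $O(\varepsilon_N^n)$. Thus (A.6) holds. Also, $E[\psi v]=\Delta(\tau)^2$. By Lemma A.3 and continuity in $x$, it suffices to show that $\Delta\not\equiv0$ as a function of $\tau$, for $Q$-almost every $x$.

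Call the letters $(s-\mu_a)/\Sigma_{aa}^{1/2}$, $a=1,\ldots,T$, *marginal*. For a wall $F=\{d=0\}$, where $d$ is a difference of two coordinates, let $\tilde\ell_{t,F}$ be the letter that standardizes $Z_t$ given $Z\in F$.

We claim that, for $Q$-almost every $x$, none of the functions $\pm\ell_{F,F'}$ and $\tilde\ell_{t,F}$ is marginal. It is enough that they be nonzero at every $s=\mu_a$. These values are linear forms in $\mu$ that vanish on constant vectors, so we only need to check that the forms are nonzero.

- With $e=e_{F,F'}$, we have $\ell_{F,F'}(\mu_a)=e(\mu)+c(\mu_a-\mu_t)$, where $c=\operatorname{Cov}(e(Z),Z_t)/\Sigma_{tt}$. If this form is zero, then $e=c(y_t-y_a)$ with $c\ne0$. This forces $\Sigma_{at}=0$, which is excluded.
- The value $\tilde\ell_{t,F}(\mu_a)$ is proportional to $\mu_a-\mu_t+c\,d(\mu)$, where $c=\operatorname{Cov}(Z_t,d(Z))/\operatorname{Var}d(Z)$. If this form is zero, then $Z_a=Z_t-c\,d(Z)$ is uncorrelated with $d(Z)$. This is excluded because $\Sigma$ is tie-free.

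Fix such a $\mu$ outside $\mathcal N$. Let $\mathcal R$ be the $\mathcal C$-span of the $I_w$ whose words contain no marginal letter. A product $I_wI_{w'}$ is the sum of the iterated integrals over all shuffles of $w$ and $w'$. So $\mathcal R$ is a ring, and it is closed under differentiation. Let $\mathcal K$ be its field of quotients.

By (A.2), each $g_j$ and each $C_j$ belongs to $\mathcal R$. Moreover, $G_j-G_j(0)$ is a combination of $I_w$ whose words contain exactly one marginal letter.

Let a dot denote the derivative in $\lambda$ at $\lambda=1$ under $N(\lambda\mu,\Sigma)$. Then

$$
k_j=\dot G_j-\sigma_jG_j,\qquad\text{where }\sigma_j=\dot P(Z\in\pi)/P(Z\in\pi).
$$

Some $\sigma_j$ is nonzero, because $\mu_1\ne\mu_2$. The derivative $\dot G_j$ is a sum of integrals over the facets of $A_j$. The facet $y_t=\tau$ contributes $-\mu_tg_j$. A wall $F$ contributes a constant times $\int_{-\infty}^\tau U_F[r]\,d\Phi(\tilde\ell_{t,F})$ for an indicator $r$. By (A.1), it follows that $\dot G_j\in\mathcal R$.

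Suppose that $\Delta\equiv0$. Then $\sum_jC_j\sigma_jG_j\in\mathcal K$. This relation is nontrivial, because each $C_j$ is, up to sign, the Wronskian of linearly independent analytic functions.

We now use an argument that goes back to Ostrowski [15]. Among the nontrivial relations $\sum c_jG_j\in\mathcal K$ with $c_j\in\mathcal K$, take one with the fewest terms, and scale one coefficient to $1$. Differentiation gives the shorter relation $\sum c_j'G_j\in\mathcal K$. So all $c_j$ are constants.

Put $\Gamma=\sum c_j(G_j-G_j(0))$. Then $P_1\Gamma=P_2$ for some $P_1,P_2\in\mathcal R$ with $P_1\ne0$. The left-hand side expands in words with exactly one marginal letter, and the right-hand side in words with none. By Lemma A.1, both sides vanish. Hence $\Gamma'=\sum c_jg_j=0$, contrary to Lemma A.2. $\square$

PROOF OF COROLLARY 4.1. Rescale so that both variances are one, and let $r$ be the correlation. Write $\mu=(\bar\mu-\delta,\bar\mu+\delta)$. Then $\delta\ne0$ for $Q$-almost every $x$.

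For sufficiency, we show that the matrix in (A.4) has full column rank everywhere when $D_T$ is replaced by $4$. The proofs of Theorems 3.1 and 3.2 then apply with $D=4$.

For $m=2$, the two functions are $f(z_1,z_2)$ and $f(z_2,z_1)$. Their ratio is the exponential of a nonzero multiple of $z_2-z_1$, so derivatives of order at most one suffice.

For $m=1$, translate so that $\bar\mu=0$, and put $c=\{(1-r)/(1+r)\}^{1/2}$. After division by $\phi(z)$, the four functions span the same space as

$$
e^{\pm\delta z}\qquad\text{and}\qquad e^{\pm\delta z}\Phi(cz\pm\delta/c).
$$

The operator $\partial_z^2-\delta^2$ annihilates the first pair. It maps the second pair to nonzero multiples of $\phi(cz)(\pm\delta-c^2z)$. If a combination has a zero of order four, its image has a double zero, so the coefficients of the second pair vanish. A nontrivial combination of $e^{\pm\delta z}$ has no double zero. This proves full rank.

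For necessity, Theorem 4.2 covers $r\ne0$. For $r=0$, the first part of its proof shows that it suffices to check $\Delta(\bar\mu)\neq0$.

Consider the events $A_+=\{Z_1\le\tau<Z_2\}$ and $A_-=\{Z_2\le\tau<Z_1\}$. Their indicators are combinations of the $1_{A_j}$. At $\tau=\bar\mu+u$, their probabilities are

$$
P_\pm(u)=\Phi(\pm\delta+u)\Phi(\pm\delta-u).
$$

These are even functions, and $P_\pm''(0)<0$ because $(\ln\Phi)''<0$. Hence the first three derivatives of the mean of

$$
1_{A_+}/P_+''(0)-1_{A_-}/P_-''(0) \tag{A.8}
$$

vanish at $u=0$.

Let $d=Z_2-Z_1$ and $w=Z_1+Z_2-2\bar\mu$, which are independent. At $u=0$, we have $A_\pm=\{\pm d>|w|\}$ almost surely, and

$$
v=\delta\,(d-E[d\mid\operatorname{sign}d])+\bar\mu w .
$$

By symmetry, $w$ is uncorrelated with both events. Given the sign of $d$, a wider gap is more likely to contain the threshold, as in [6]. Thus $E[v1_{A_+}]$ and $E[v1_{A_-}]$ are nonzero and have opposite signs. So (A.8) is correlated with $v$.

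It follows that $k$ is not in the span of $g,g',g''$ at $\bar\mu$. These three rows are independent by the first part of this proof. Hence $\Delta(\bar\mu)\ne0$. $\square$

**Proofs of results stated in Section 5.**

PROOF OF COROLLARY 5.1. For part (a),

$$
\Sigma_{ta}=\rho^{|t-a|}+\rho^{|t-a|+2}+\cdots+\rho^{t+a-2}.
$$

Two entries in the same row have different degrees. Their difference is therefore a nonzero polynomial with coefficients in $\{-1,0,1\}$. Such a polynomial has finitely many roots. It has none with $0<|\rho|\le1/2$, because its lowest term then dominates the rest. Its only possible rational roots are $0$ and $\pm1$. Theorem 3.2 now applies.

For part (b), $\Sigma$ is tie-free when $T=2$, and Theorem 3.2 applies. When $T\ge3$, we have $\Sigma_{21}=\Sigma_{23}\ne\Sigma_{22}$, and Theorem 4.1 applies. $\square$
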